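# A Short Proof of the Generalization Bound for Orthogonal Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the generalization bound with which Jia, Li, Wen, Liu and Tao motivate orthogonal deep neural networks. The proof covers each level set of the loss by balls and applies Hoeffding's inequality. It needs no linear regions, no interlacing of singular values and no null-space assumption. It gives smaller constants, and it allows the covering diameter $\gamma$ to depend on the sample, as the theorem requires. One definition in the original statement must be corrected. The statement holds as printed when $\gamma$ is at most the isometry defect $\delta$, but it has counterexamples for every ratio $\delta/\gamma<1$. Once one inequality is deleted from the definition of the pairwise error, our proof gives the bound for all $\gamma$ and $\delta$.

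## 1 Introduction

A common way to regularize a deep neural network (DNN) is to constrain the singular values of its weight matrices [3], [5]. To explain the success of such methods, Jia *et al.* [1] state a generalization error (GE) bound in terms of a covering diameter $\gamma$ and a quantity $\delta$ that vanishes for orthogonal weights. This is their main result, [1, Theorem 3.2]. Its proof passes through four lemmas, which use pseudo-inverses, hyperplane arrangements and Cauchy interlacing to argue that a DNN is locally close to an isometry.

In this paper, we show that the bound needs only two elementary facts. A DNN stretches distances by at most the product of its spectral norms. With high probability, no union of covering balls has much more true mass than empirical mass. We apply the second fact to the balls that meet a level set of the loss, and integrate over the level.

The printed statement cannot be proved in all cases, because it is false. Its pairwise error compares only examples whose features are at least $\gamma-\delta$ apart, whereas two examples in one covering ball may be closer. This restriction is void when $\gamma\le\delta$, and there we prove the printed statement. We also prove it when there are at most three labels. In the remaining cases we prove the bound with the restriction deleted, and we show by example that a correction is necessary.

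### 1.1 Relations with existing works

#### 1.1.1 Generalization analysis via robustness

The closest earlier argument is that of Xu and Mannor [2], on which [1] builds. They partition the sample space into $K$ cells, split the risk into conditional means, and control the cell frequencies by the Bretagnolle–Huber–Carol inequality. Their partition is fixed before sampling. To let $K$ depend on the sample, they take a weighted union bound, which replaces $\log(1/\nu)$ by $\log(K(K+1)/\nu)$ at confidence $1-\nu$. Kawaguchi *et al.* [6] and Than *et al.* [7] sharpen the two terms of this bound by longer arguments.

We borrow the weighted union bound from [2], but we use neither a partition nor conditional means. Working with level sets saves a factor of two, which more than pays for the union over $K$. This matters because the $\gamma$ of [1] depends on the sample, although the proof there treats the cover as fixed.

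#### 1.1.2 Expansion and isometry of DNNs

Huang *et al.* [4] bring approximate isometry into the robustness framework. The bound on expansion by a product of spectral norms is standard; see Szegedy *et al.* [8] and Sokolić *et al.* [3]. Combining it with [2] is the shortest earlier route we know to a bound of the present type. That route either fixes $\gamma$ in advance or incurs the extra logarithm above. The split into pairs with equal and different labels is taken from [1].

#### 1.1.3 Convergence of empirical measures

Comparing two measures on unions of small sets is the classical way to estimate their Prokhorov distance, as in Dudley [9]. Turning such an estimate into a bound on expected loss is familiar in robust optimization [11, Section 6.11]. A union bound over subsets also underlies the Bretagnolle–Huber–Carol inequality [10, Proposition A.6.6]. We claim no novelty for these devices.

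### 1.2 Contributions

- We prove the corrected main theorem of [1] with one assumption fewer, uniformly in $\gamma$, and with a sampling term smaller by a factor of at least $\sqrt2$. The only outside result used is Hoeffding's inequality.
- We recover the printed theorem when $\gamma\le\delta$, and show that this threshold is sharp.

## 2 Problem Statement

We first fix notation, and then recall the statement of [1].

### 2.1 The learning problem and its generalization error

Let $\mathcal X\subset\mathbb R^n$ be a Borel set, $\mathcal Y$ a finite label set, and $P$ a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$. The training examples $s_i=(x_i,y_i)$, $1\le i\le m$, are drawn independently from $P$, and $P_m$ is their empirical distribution. A feature map $T$ and a classifier $f$ are learned from them. For a loss $\mathcal L$, nonnegative as in [2], put

$$\ell(x,y)=\mathcal L(f(Tx),y),\qquad R=\int\ell\,dP,\qquad R_m=\int\ell\,dP_m,\qquad \mathrm{GE}=|R-R_m|.$$

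Vector norms are Euclidean. The covering number $\mathcal N_r(\mathcal X)$ is the least number of closed balls of radius $r$, centered in $\mathcal X$, that cover $\mathcal X$. Throughout, $\nu\in(0,1)$.

### 2.2 Notations of deep neural networks

The feature map is

$$Tx=W_L\,g(W_{L-1}\cdots g(W_1x)),$$

where $g$ is the ReLU, possibly followed by max pooling over disjoint windows, as in [1, Appendix B]. Let $\sigma^j_{\max}$ and $\sigma^j_{\min}$ be the largest and the smallest nonzero singular value of $W_j$. Given a bound $b$ on the norms of instances, put

$$\Lambda=\prod_{j=1}^L\sigma^j_{\max},\qquad \lambda=\prod_{j=1}^L\sigma^j_{\min},\qquad \delta'=2b|\Lambda-1|,\qquad \delta=\max\{\delta',\,2b|\lambda-1|\}.$$

In [1] the covering diameter is

$$\gamma=\frac{2|a(x_i)|}{\prod_{j\le l}\sigma^j_{\max}}>0. \tag{1}$$

Here $x_i$ is the training instance nearest to the boundary of its linear region, and $a$ is the neuron, in layer $l$, that defines this boundary. Our theorems hold for any $\gamma>0$, so (1) is needed only for comparison with [1].

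### 2.3 The bound under study

The assumptions of [1] are as follows.

1. $\|x\|\le b$ for all $x\in\mathcal X$.
2. $0\le\ell\le M$, and $v\mapsto\mathcal L(f(v),y)$ is $A$-Lipschitz for each label $y$.
3. $\mathcal N_{\gamma/2}(\mathcal X)\le N:=(2C_{\mathcal X}/\gamma)^k$. In [1] this comes from taking $\mathcal X$ to be a regular $k$-dimensional manifold.
4. In a covering ball that contains a training instance, differences of instances lie in the complement of the null space of the local linear map of $T$.

**Definition 1 (Pairwise error, as printed in [1]).** $\mathrm{PE}(\delta)$ is the supremum of $|\ell(x,y)-\ell(x',y')|$ over pairs in $\mathcal Z$ that satisfy $\|x-x'\|\le\gamma$, $\|Tx-Tx'\|\le\gamma+\delta$ and

$$\|Tx-Tx'\|\ge\gamma-\delta. \tag{2}$$

Theorem 3.2 of [1] asserts that under assumptions 1–4, with $\gamma$ given by (1) and with probability at least $1-\nu$,

$$\mathrm{GE}\le\max\{A(\gamma+\delta),\,\mathrm{PE}(\delta)\}+M\sqrt{\frac{2N\log2+2\log(1/\nu)}{m}}. \tag{3}$$

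## 3 Generalization bounds of deep neural networks

Lemma 3.1 controls the network, and Lemma 3.2 controls the sample. Together they give our main result, Theorem 3.2, from which Corollary 3.1 reads off (3). We then show why (2) must be corrected.

### 3.1 Distance expansion and unions of covering balls

Assumption 1 is in force from now on.

**Lemma 3.1.** *For all $x,x'\in\mathcal X$, we have $\|Tx-Tx'\|\le\|x-x'\|+\delta'$.*

The proof is in Appendix A.

For each integer $K\ge1$, fix a cover of $\mathcal X$ by $K$ closed balls $B^K_1,\dots,B^K_K$, centered in the closure $\overline{\mathcal X}$, whose common radius is as small as possible. Such a cover exists because the covering radius is a continuous function of the centers and $\overline{\mathcal X}$ is compact. We call the sets $(B^K_j\cap\mathcal X)\times\mathcal Y$ the *$K$-blocks*. They may overlap, and they do not depend on the sample.

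**Lemma 3.2.** *With probability at least $1-\nu$, for every $K\ge1$ and every union $U$ of $K$-blocks,*

$$P(U)\le P_m(U)+t_K,\qquad t_K:=\sqrt{\frac{2K\log2+\log(1/\nu)}{2m}}.$$

The proof is in Appendix B.

### 3.2 Main results of generalization bound

The first bound keeps the labels apart and sharpens [1, Theorem 3.1]. It is not used in the proof of the main result.

**Theorem 3.1.** *With probability at least $1-\nu$, for all $f$, $T$ and $\gamma>0$ satisfying assumptions 2 and 3,*

$$\mathrm{GE}\le A(\gamma+\delta')+M\sqrt{\frac{(|\mathcal Y|+1)N\log2+\log(1/\nu)}{2m}}.$$

The proof is in Appendix C. To remove the factor involving $|\mathcal Y|$, we must compare nearby examples with different labels.

**Definition 2 (Pairwise error at the sample).** With the convention $\sup\emptyset=0$, let

$$E(\gamma)=\sup\bigl\{|\ell(s_i)-\ell(x,y)|:\ 1\le i\le m,\ (x,y)\in\mathcal Z,\ \|x-x_i\|\le\gamma,\ y\ne y_i\bigr\}.$$

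**Theorem 3.2.** *With probability at least $1-\nu$, for all $f$, $T$ and $\gamma>0$ satisfying assumptions 2 and 3,*

$$\mathrm{GE}\le\max\{A(\gamma+\delta'),\,E(\gamma)\}+M\sqrt{\frac{2N\log2+\log(1/\nu)}{2m}}. \tag{4}$$

*Proof.* Work on the event of Lemma 3.2, which does not involve $f$, $T$ or $\gamma$. Let $\varepsilon$ be the maximum in (4), and let $K=\mathcal N_{\gamma/2}(\mathcal X)\le N$. By minimality, the balls $B^K_j$ have diameter at most $\gamma$. Hence

$$|\ell(s_i)-\ell(z)|\le\varepsilon\quad\text{whenever $s_i$ and $z$ lie in a common $K$-block.} \tag{5}$$

For equal labels this follows from Lemma 3.1 and assumption 2. For different labels it follows from Definition 2.

For $u\in[0,M]$, let $U$ be the union of the $K$-blocks that meet $\{\ell>u\}$. Then $U$ contains $\{\ell>u\}$, and by (5) every $s_i\in U$ has $\ell(s_i)+\varepsilon>u$. Therefore

$$P(\ell>u)\le P(U)\le P_m(U)+t_K\le P_m(\ell+\varepsilon>u)+t_K.$$

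Integrating over $u\in[0,M]$ gives $R\le R_m+\varepsilon+Mt_K$. The function $M-\ell$ also takes values in $[0,M]$ and satisfies (5), so the same argument gives $R_m\le R+\varepsilon+Mt_K$. Since $K\le N$, this proves (4). ∎

**Corollary 3.1.** *Under assumptions 1–3, and on the event of Theorem 3.2, the bound (3) holds in each of the following cases.*

- *(a) Condition (2) is deleted from Definition 1.*
- *(b) Definition 1 is kept as printed, and $\gamma\le\delta$.*
- *(c) Condition (2) is replaced by $\|Tx-Tx'\|\ge\|x-x'\|-\delta$, and $T$ satisfies this inequality whenever $x$ is a training instance and $x'\in\mathcal X$ is within distance $\gamma$ of it.*

*Proof.* By Lemma 3.1, every pair in Definition 2 has $\|Tx-Tx_i\|\le\gamma+\delta$. The lower constraint is absent in (a), void in (b) and assumed in (c). In each case $E(\gamma)\le\mathrm{PE}(\delta)$. Since $\delta'\le\delta$, (4) implies (3). ∎

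**Remark.** The diameter (1) is at most $2b$, because $|a(x_i)|\le b\prod_{j\le l}\sigma^j_{\max}$. Case (b) therefore includes every network with $\Lambda\ge2$. Case (c) is the reading suggested by the proof in [1], whose definition of the pairwise error presupposes a local isometry of this kind.

**Remark.** If $|\mathcal Y|\le3$, Theorem 3.1 gives (3) as printed for all $\gamma$ and $\delta$, since then $(|\mathcal Y|+1)/2\le2$.

### 3.3 Necessity of the correction

The next result is not needed for the bounds above. It shows that the extra hypotheses in (b) and (c) cannot be dropped.

**Proposition 3.1.** *Fix $\nu\in(0,1)$, and let $\gamma$ be given by (1).*

- *(i) For every $\rho\in[0,1)$ there is a learning problem satisfying assumptions 1–4, with $\delta/\gamma=\rho$ and with $T$ an exact isometry on $\mathcal X$, in which the printed bound (3) fails with probability one.*
- *(ii) If (2) is replaced as in Corollary 3.1(c), but only assumptions 1–4 are made, then (3) can again fail with probability one.*

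The proof is in Appendix D. Both examples use many labels. This is permitted, because (3) is asserted with no dependence on $|\mathcal Y|$.

### 3.4 Consequences for orthogonal weights

As noted in [1], $\delta=0$ means $\Lambda=\lambda=1$, which forces $\sigma^j_{\min}=\sigma^j_{\max}$ in every layer. However, the stronger bound (4) does not contain $\lambda$. The smallest singular values appear only when (4) is relaxed to (3). A preference for orthogonal weights over other weights with $\Lambda=1$ therefore needs a further argument. This has no bearing on the algorithms or experiments of [1].

## 4 Conclusion

The generalization bound of [1] follows from a Lipschitz estimate, Hoeffding's inequality and an integration over level sets. The argument covers a sample-dependent diameter, improves the constants and removes the null-space assumption. It proves the printed statement when $\gamma\le\delta$ or $|\mathcal Y|\le3$. In general the printed statement is false, and the same argument proves it once condition (2) is deleted.

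## Appendix A. Proof of Lemma 3.1

The ReLU is 1-Lipschitz. So is max pooling, as one sees by summing $|\max_jv_j-\max_jw_j|^2\le\sum_j|v_j-w_j|^2$ over the disjoint windows. Hence $T$ is $\Lambda$-Lipschitz. With $d=\|x-x'\|\le2b$, we get $\|Tx-Tx'\|\le d+(\Lambda-1)d\le d+\delta'$. ∎

## Appendix B. Proof of Lemma 3.2

Hoeffding's inequality [12] states that $\Pr\{P(U)-P_m(U)>t\}\le e^{-2mt^2}$ for a fixed measurable set $U$ and $t>0$. At $t=t_K$ the right side equals $4^{-K}\nu$. There are at most $2^K$ unions of $K$-blocks, so the total probability of failure is at most $\sum_{K\ge1}2^K4^{-K}\nu=\nu$. ∎

## Appendix C. Proof of Theorem 3.1

Take as $K$-blocks the $K|\mathcal Y|$ sets $(B^K_j\cap\mathcal X)\times\{y\}$, and put

$$t_K^2=\frac{(|\mathcal Y|+1)K\log2+\log(1/\nu)}{2m}.$$

The sum in Appendix B becomes $\sum_{K\ge1}2^{K|\mathcal Y|}\,2^{-(|\mathcal Y|+1)K}\nu=\nu$. Examples in a common block now have the same label, so (5) holds with $\varepsilon=A(\gamma+\delta')$. The rest of the proof of Theorem 3.2 applies unchanged. ∎

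## Appendix D. Proof of Proposition 3.1

In both examples there are $m^2$ labels, and the label is uniform and independent of the instance. Call a label *seen* if it occurs in the training set. A fresh label is unseen with probability at least $1-1/m$. The set $\mathcal X$ is fixed and $\gamma\ge1$, so the last term of (3) is $O(m^{-1/2})$, uniformly over samples.

**(i)** Let $\mathcal X=[\frac12,\frac52]\times\{1\}$ and $b=3$, and let the instance equal $(\frac12,1)$ almost surely. Take $W_1=\operatorname{diag}(1,\,1-\rho/6)$ and $W_2=I$, so that $\Lambda=1$ and $\delta=\rho$.

The set $\mathcal X$ lies in the open positive quadrant, where $T$ is the invertible linear map $W_1$. Thus assumption 4 holds, and $T$ preserves distances on $\mathcal X$. The nearest region boundary belongs to the first neuron, whose value is $\frac12$, so (1) gives $\gamma=1$.

Put $\varphi(u)=\min\{1,\max\{0,\frac32-u\}\}$. Let the learned score $f(v)_y$ be $\varphi(v_1)$ for seen labels and $-\varphi(v_1)$ for unseen labels. Use the hinge loss $\mathcal L(w,y)=\max\{0,1-w_y\}$. At the instance $(u,1)$, the loss is $1-\varphi(u)$ for seen labels and $1+\varphi(u)$ for unseen ones. Assumption 2 holds with $A=1$ and $M=2$. Since $R_m=0$,

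$$\mathrm{GE}\ge2-2/m.$$

Consider a pair satisfying (2), with first coordinates $u\le u'$. Then $u'\ge\frac32-\rho$, so $\varphi(u')\le\rho$. The two losses differ by at most $\varphi(u)+\varphi(u')\le1+\rho$. Hence $\mathrm{PE}(\delta)\le1+\rho=A(\gamma+\delta)$, and the right side of (3) is $1+\rho+O(m^{-1/2})$. For large $m$ this is less than $2-2/m$.

**(ii)** Let the instance be uniform on $\mathcal X=[1,2]^3$, and let $b=4$. Take

$$W_1=\frac1{\sqrt2}\begin{pmatrix}I_3\\ I_3\end{pmatrix},\qquad W_2=\begin{pmatrix}I_3&0\end{pmatrix}.$$

All singular values equal one, so $\delta=0$. On the positive orthant $Tx=x/\sqrt2$, so assumption 4 holds. In particular, the local isometry asserted in [1, Lemma 3.4] does not follow from assumptions 1–4. Formula (1) gives $\sqrt2\le\gamma\le2\sqrt2$.

Use the loss $\mathcal L(w,y)=|w_y|$ and the classifier

$$f(v)_y=3\cdot\mathbf 1[y\text{ is unseen}]+\min\bigl\{1,\ \min_i\|v-Tx_i\|\bigr\}.$$

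Assumption 2 holds with $A=1$ and $M=4$, and $R_m=0$. The replacement for (2) forces $x=x'$, so the pairwise error equals $3$. Since $A\gamma<3$, the right side of (3) is $3+O(m^{-1/2})$.

The balls of radius $r=\frac14m^{-1/3}$ about the training instances have total volume at most $m(2r)^3=\frac18$. Outside them, the second term of $f(Tx)_y$ is at least $r/\sqrt2$. Therefore

$$\mathrm{GE}\ge3-\frac3m+\frac78\cdot\frac r{\sqrt2}\ge3-\frac3m+\frac18m^{-1/3},$$

which exceeds the right side of (3) for large $m$. ∎
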